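\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{rem}{Remark}
\newcommand{\G}{\mathcal{G}}

\title{ADMM type methods with one smooth block: the sharp $K^{-4/3}$ ergodic rate under nonincreasing penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-block alternating direction method of multipliers (ADMM) with Gaussian back substitution, for convex problems whose last block has a Lipschitz continuous gradient and a coefficient matrix of full row rank. Zhang, Xia and Li proved that decreasing penalties give an $O(1/K^2)$ ergodic rate for the Lagrangian gap at a saddle point. We show that this rate does not extend to the objective error or to the constraint violation. On one fixed problem with two constraints, both errors of their accelerated average are $\Omega(1/(K\log^8K))$. We also determine how much other parameters can help. Over all nonincreasing penalty sequences and all convex combinations of the predictors, the best worst-case rate for the sum of the two errors is $\Theta(K^{-4/3})$. Within the same class, a uniform $O(K^{-1-a})$ bound on the gap, $0<a\le1$, forces a worst-case constraint violation of order at least $K^{-(3-a)/2}$, and each such pair of rates is attained. The results hold for every fixed number of blocks and every fixed correction step size in $(0,1]$, including the classical two-block ADMM.
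\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ADMM TYPE METHODS WITH ONE SMOOTH BLOCK}{SHARP ERGODIC RATES}

\section{Introduction}

The alternating direction method of multipliers (ADMM) \cite{GM,GlM} and its extensions are standard solvers for the separable convex problem
\begin{equation}\label{P}\tag{P}
f^*=\min\left\{f(x)=\sum_{i=1}^{m}f_i(x_i):~(Ax:=)\sum_{i=1}^{m}A_ix_i=b\right\},
\end{equation}
where $m\ge2$, each $f_i$ is a closed proper convex function on $\mathbb{R}^{n_i}$, $A_i\in\mathbb{R}^{l\times n_i}$ and $b\in\mathbb{R}^l$. For $m\ge3$, the direct extension of ADMM can diverge \cite{CHYY}. ADMM with Gaussian back substitution \cite{HTY12,HTY17} avoids this by treating one sweep over the blocks as a prediction, which is then corrected.

We assume throughout that $\nabla f_m$ is Lipschitz continuous, that $A_m$ has full row rank, and that the Lagrangian function $f(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$. A point $x$ can be assessed by its objective error $|f(x)-f^*|$, by its constraint violation $\|Ax-b\|$, or by the gap
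\begin{equation}\label{gap}
\G(x):=f(x)-f^*-(\lambda^*)^T(Ax-b)\ge0.
\end{equation}
We ask how fast these three quantities can decrease at ergodic averages.

With a constant penalty, $O(1/K)$ ergodic rates were proved by He and Yuan \cite{HY} for ADMM, and by He, Tao and Yuan \cite{HTY17} for its corrected multi-block versions. Davis and Yin \cite{DY17} studied the effect of smoothness on constant-penalty methods. Faster rates come from varying the parameters, as in the work of Chambolle and Pock \cite{CP}. For two blocks, Xu \cite{Xu} obtained $O(1/K^2)$ with increasing penalties and a strongly convex block, and Tian and Yuan \cite{TY} obtained it for a gap function with decreasing penalties and a smooth block.

In 2022, Zhang, Xia and Li \cite{ZXL} brought both cases into one prediction-correction framework and extended the smooth case to \eqref{P}. Their Theorem 2.3 bounds
\begin{equation}\label{full}
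f(X)-f^*-\lambda^T(AX-b)
\end{equation}
at an ergodic average $X$. In their strongly convex applications $\lambda$ is arbitrary, which gives $O(1/K^2)$ for the objective error and the constraint violation. In their smooth application \cite[Theorem 3.5]{ZXL}, the hypothesis of the framework is verified only at the saddle point, so only $\G(X)$ is bounded. It is natural to ask whether a better proof, or better parameters, would remove this restriction. Their later work \cite{ZXL2} changes the iteration by adding momentum.

The lower bounds that we know of concern other questions. Davis and Yin \cite{DY16} and Li and Lin \cite{LL} showed that non-ergodic rates of ADMM are tight on general convex problems. Chen et al.\ \cite{CSYZZ} recently ruled out an $O(1/K)$ bound on the ergodic KKT residual of constant-penalty ADMM. The bounds of Ouyang and Xu \cite{OX} apply to methods that access $A$ through matrix-vector products, whereas the subproblems here are solved exactly.

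{\bf Contributions.}
Fix $m\ge2$ and a correction step size $\gamma\in(0,1]$. First, we show that the restriction $\lambda=\lambda^*$ cannot be removed. On one fixed problem with $l=2$, the accelerated average of \cite{ZXL} has objective error and constraint violation $\Omega(1/(K\log^8K))$ (Theorem \ref{T:fixed}). Second, for each $K\ge64$ we construct a problem with $O(\log K)$ constraints on which the objective error is $\Omega(K^{-4/3})$. This holds for every nonincreasing penalty sequence with arbitrary convex weights, and for every penalty sequence allowed in \cite[Theorem 3.5]{ZXL} with the weights used there. The parameters may be chosen with full knowledge of the problem. Third, penalties of order $k^{-1/3}$ and tapered weights attain $O(K^{-4/3})$ for both errors (Theorem \ref{T:upper}). To our knowledge, the best earlier rate for the two errors at ergodic averages of this scheme was $O(1/K)$. More generally, we prove that
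\[
\G(X)=O(K^{-1-a}),\qquad \|AX-b\|=O(K^{-(3-a)/2}),\qquad 0<a\le1,
\]
is the exact worst-case trade-off for these parameter classes (Corollary \ref{C:sharp}).

The lower bounds are about averages of the predictors; they are not oracle complexity bounds. Indeed, one extra linear solve turns the accelerated average into a feasible point with objective error $O(1/K^2)$ (Remark \ref{R:restore}).

{\bf Outline.}
Section 2 recalls the scheme and proves the upper bounds. Section 3 constructs the examples and proves the lower bounds. Section 4 concludes.

{\bf Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\partial$ for the subdifferential, and $\sigma_{\min}$ for the smallest eigenvalue. Let $L>0$ be a Lipschitz constant of $\nabla f_m$, and put
\[
\mu:=\sigma_{\min}(A_mA_m^T)/L>0.
\]
We use the standard inequalities
\begin{equation}\label{smooth}
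\frac{1}{2L}\|\nabla f_m(y)-\nabla f_m(x)\|^2\le f_m(y)-f_m(x)-\langle\nabla f_m(x),y-x\rangle\le\frac L2\|y-x\|^2 .
\end{equation}
For penalties $\beta^k>0$ we set
\[
t_k:=1/\beta^k,\qquad S_k:=\sum_{j=0}^{k-1}t_j,\qquad S_0:=0 .
\]

\section{The prediction-correction scheme with ergodic upper bounds}
The gap \eqref{gap} is the sum over $i$ of the nonnegative terms $f_i(x_i)-f_i(x_i^*)-\langle A_i^T\lambda^*,x_i-x_i^*\rangle$. Since $\nabla f_m(x_m^*)=A_m^T\lambda^*$, it follows from \eqref{smooth} that
\begin{equation}\label{gapgrad}
\G(x)\ge\frac1{2L}\|\nabla f_m(x_m)-A_m^T\lambda^*\|^2 .
\end{equation}

\subsection{Zhang, Xia and Li's scheme}
The state of the method is $v^k=(v_2^k,\dots,v_m^k,\lambda^k)$, where $v_i^k\in\mathbb{R}^l$ plays the role of $A_ix_i^k$. Let $v^*=(A_2x_2^*,\dots,A_mx_m^*,\lambda^*)$. Written in components, the scheme of \cite[Section 3.3]{ZXL} is as follows. We assume that its subproblems have solutions.

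\begin{framed}
\noindent{\bf[Prediction step.]} For $j=1,\dots,m$, compute
\begin{equation}\label{PS}
\widetilde x_j^k\in\arg\min_{x_j}\Big\{f_j(x_j)-(\lambda^k)^TA_jx_j+\frac{\beta^k}{2}\Big\|\sum_{i<j}A_i\widetilde x_i^k+A_jx_j+\sum_{i>j}v_i^k-b\Big\|^2\Big\}.
\end{equation}
\noindent{\bf[Correction step.]} For a fixed $\gamma\in(0,1]$, determine $v^{k+1}$ from
\begin{equation}\label{CS}
\begin{aligned}
\sum_{i\ge j}v_i^{k+1}&=\sum_{i\ge j}v_i^k-\gamma(v_j^k-A_j\widetilde x_j^k),\quad j=2,\dots,m,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta^k(A\widetilde x^k-b).
\end{aligned}
\end{equation}
\end{framed}

For $m=2$ and $\gamma=1$ this is the classical ADMM. The penalty condition and the ergodic average of \cite{ZXL} are
\begin{equation}\label{PC}\tag{PC}
t_k^2+\mu t_k\ge t_{k+1}^2+(1-\gamma)\mu t_{k+1},\quad k\ge0,
\end{equation}
and
\begin{equation}\label{canon}
\widetilde X^K:=\frac1{S_K}\sum_{k=0}^{K-1}t_k\widetilde x^k .
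\end{equation}
We have shifted the index by one so that $K$ counts the iterations. Define
\[
U_j^k:=\sum_{i>j}(v_i^k-A_ix_i^*)\quad(1\le j\le m),\qquad D_k:=\sum_{j=1}^{m-1}\|U_j^k\|^2,
\]
\[
\widehat\lambda^k:=\lambda^k-\beta^k(A\widetilde x^k-b),\qquad \Lambda_k:=\|\lambda^k-\lambda^*\|^2,\qquad\widehat\Lambda_k:=\|\widehat\lambda^k-\lambda^*\|^2,
\]
and let $R^2:=D_0+(t_0^2+\mu t_0)\Lambda_0$. Since $\lambda^{k+1}=(1-\gamma)\lambda^k+\gamma\widehat\lambda^k$, we have
\begin{equation}\label{conv}
\Lambda_{k+1}\le(1-\gamma)\Lambda_k+\gamma\widehat\Lambda_k .
\end{equation}
The next lemma is essentially \cite[Theorem 3.5]{ZXL}. We prove it for completeness.

\begin{lemma}\label{L:energy}
Under \eqref{PC}, the scheme \eqref{PS}-\eqref{CS} satisfies
\[
\sum_{k\ge0}t_k\G(\widetilde x^k)\le\frac{R^2}{2\gamma},\qquad
\sum_{k\ge0}t_k\widehat\Lambda_k\le\frac{R^2}{\gamma\mu},\qquad
\sup_{k\ge0}t_k^2\Lambda_k\le R^2 .
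\]
\end{lemma}
\begin{proof}
Fix $k$. Put $\xi_j=A_j(\widetilde x_j^k-x_j^*)$ and $z_j=\sum_{i\le j}\xi_i+U_j^k$, so that $z_m=A\widetilde x^k-b$. The optimality conditions of \eqref{PS} are $A_j^T(\lambda^k-\beta^kz_j)\in\partial f_j(\widetilde x_j^k)$. In particular, $\nabla f_m(\widetilde x_m^k)=A_m^T\widehat\lambda^k$. Convexity for $j<m$ and \eqref{smooth} for $j=m$ give
\begin{equation}\label{E1}
\G(\widetilde x^k)+\frac\mu2\widehat\Lambda_k\le\langle\lambda^k-\lambda^*,z_m\rangle-\beta^k\sum_{j=1}^m\langle z_j,\xi_j\rangle .
\end{equation}
By \eqref{CS}, $U_j^{k+1}=U_j^k+\gamma(z_{j+1}-z_j)$ for $j<m$. Summation by parts and $\gamma\le1$ yield
\[
\begin{aligned}
\sum_{j=1}^m\langle z_j,\xi_j\rangle&=\frac{\|z_1\|^2+\|z_m\|^2}2+\sum_{j=1}^{m-1}\Big(\frac12\|z_{j+1}-z_j\|^2+\langle U_j^k,z_{j+1}-z_j\rangle\Big)\\
&\ge\frac12\|z_m\|^2+\frac{D_{k+1}-D_k}{2\gamma}.
\end{aligned}
\]
Likewise, $\Lambda_k-\Lambda_{k+1}\ge2\gamma\beta^k\big(\langle\lambda^k-\lambda^*,z_m\rangle-\frac{\beta^k}2\|z_m\|^2\big)$. Hence \eqref{E1} implies
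\[
2\gamma t_k\G(\widetilde x^k)+\gamma\mu t_k\widehat\Lambda_k\le D_k-D_{k+1}+t_k^2(\Lambda_k-\Lambda_{k+1}).
\]
Let $E_k=D_k+(t_k^2+(1-\gamma)\mu t_k)\Lambda_k$. By \eqref{conv} and \eqref{PC}, we get $2\gamma t_k\G(\widetilde x^k)\le E_k-E_{k+1}$. As $E_0\le R^2$, the first and third bounds follow. The second follows from the first, because $2\G(\widetilde x^k)\ge\mu\widehat\Lambda_k$ by \eqref{gapgrad}.
\end{proof}

\subsection{Ergodic rates for the constraint violation}
A weighted sum of the residuals $A\widetilde x^k-b$ is a weighted sum of multiplier differences. If the weights vanish at both ends, summation by parts leaves no boundary term. Such tapering is a known way to speed up Birkhoff averages; see, e.g., \cite{DasY}. We use
\begin{equation}\label{taper}
Y^K:=\frac1Z\sum_{k=0}^{K-1}\pi_k\beta^k\widetilde x^k,\qquad \pi_k:=(k+1)^2(K-k),\qquad Z:=\sum_{k=0}^{K-1}\pi_k\beta^k .
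\end{equation}
Since $\pi_k$ is affine in $K$, the point $Y^K$ can be formed from running sums without knowing $K$ in advance.

\begin{theorem}\label{T:upper}
Suppose that \eqref{PC} holds, $\{\beta^k\}$ is nonincreasing and $\{(k+1)\beta^k\}$ is nondecreasing. Then, for all $K\ge1$,
\begin{equation}\label{U1}
\G(Y^K)\le\frac{6R^2\beta^K}{\gamma K},\qquad\|AY^K-b\|\le\frac{30R}{\gamma^2\sqrt{\mu\beta^K}\,K^{3/2}},
\end{equation}
and
\begin{equation}\label{U2}
\G(\widetilde X^K)\le\frac{R^2}{2\gamma S_K},\qquad\|A\widetilde X^K-b\|\le\frac{6R}{\gamma K}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\{t_k\}$ is nondecreasing,
\begin{equation}\label{Z}
Z\ge\frac1{t_K}\sum_{k=0}^{K-1}\pi_k=\frac{K(K+1)^2(K+2)}{12t_K}.
\end{equation}
Moreover, $(k+1)/t_k\le(K+1)/t_K$ for $k\le K$. So the weight of $\widetilde x^k$ in $Y^K$ satisfies
\[
\frac{\pi_k}{Zt_k}\le t_k\,\frac{K(K+1)^2}{Zt_K^2}\le\frac{12t_k}{Kt_K}.
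\]
Jensen's inequality and Lemma \ref{L:energy} now give the gap bounds in \eqref{U1} and \eqref{U2}.

Next, \eqref{conv} implies $\Lambda_k\le(1-\gamma)^k\Lambda_0+\gamma\sum_{j<k}(1-\gamma)^{k-1-j}\widehat\Lambda_j$. For $j\le k$ we have $t_k\le\frac{k+1}{j+1}t_j\le(k-j+1)t_j$. Therefore
\begin{equation}\label{lamsum}
\sum_{k\ge0}t_k\Lambda_k\le\frac{t_0\Lambda_0}{\gamma^2}+\Big(1+\frac1\gamma\Big)\sum_{j\ge0}t_j\widehat\Lambda_j\le\frac{3R^2}{\gamma^2\mu}.
\end{equation}
Since $\pi_{-1}=\pi_K=0$, the multiplier update gives
\[
\gamma Z(AY^K-b)=\sum_{k=0}^{K-1}\pi_k(\lambda^k-\lambda^{k+1})=\sum_{k=0}^{K}(\pi_k-\pi_{k-1})(\lambda^k-\lambda^*).
\]
Here $|\pi_k-\pi_{k-1}|=|(2k+1)(K-k)-k^2|\le2(k+1)K$. Using \eqref{Z}, we obtain
\[
\frac1{Z^2}\sum_{k=0}^K\frac{(\pi_k-\pi_{k-1})^2}{t_k}\le\frac{2K^2(K+1)^2(K+2)}{Z^2t_K}\le\frac{288t_K}{K^3}.
\]
The Cauchy-Schwarz inequality and \eqref{lamsum} complete the proof of \eqref{U1}.

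Finally, with $t_{-1}:=0$,
\[
\gamma S_K(A\widetilde X^K-b)=\sum_{k=0}^{K-1}(t_k^2-t_{k-1}^2)(\lambda^k-\lambda^*)-t_{K-1}^2(\lambda^K-\lambda^*).
\]
By Lemma \ref{L:energy}, $\|\lambda^k-\lambda^*\|\le R/t_k$, so the right side has norm at most $3Rt_{K-1}$. Also $t_k\ge(k+1)t_{K-1}/K$ for $k<K$, so $S_K\ge Kt_{K-1}/2$. This proves \eqref{U2}.
\end{proof}

\begin{corollary}\label{C:power}
Let $a\in[0,1]$ and
\begin{equation}\label{power}
\beta^k=\frac5{\gamma\mu}\Big(k+\frac2\gamma\Big)^{-a}.
\end{equation}
Then the hypotheses of Theorem \ref{T:upper} hold, and
\[
\G(Y^K)=O(K^{-1-a}),\qquad\|AY^K-b\|=O(K^{-(3-a)/2}).
\]
For $a=1/3$, we have $|f(Y^K)-f^*|+\|AY^K-b\|=O(K^{-4/3})$. The constants depend only on $\gamma$, $\mu$ and upper bounds for $R$ and $\|\lambda^*\|$.
\end{corollary}
\begin{proof}
The two monotonicity conditions follow from $0\le a\le1$ and $2/\gamma\ge1$. Further,
\[
0\le t_{k+1}-t_k\le\frac{t_k}{k+2/\gamma}\le\min\Big\{\frac{\gamma\mu}5,\frac{\gamma t_k}2\Big\}.
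\]
Thus $t_{k+1}^2-t_k^2\le\frac{\gamma\mu}5\cdot\frac52t_k$ and $(1-\gamma)\mu(t_{k+1}-t_k)\le\frac12\gamma\mu t_k$. Adding these inequalities gives \eqref{PC}. Now apply \eqref{U1} and $|f(x)-f^*|\le\G(x)+\|\lambda^*\|\|Ax-b\|$.
\end{proof}

\begin{rem}\label{R:restore}
Given $X$, let $\widehat X$ be obtained by adding $\zeta=-A_m^T(A_mA_m^T)^{-1}(AX-b)$ to its last block. Then $A\widehat X=b$. By \eqref{smooth}, Young's inequality and \eqref{gapgrad},
\[
\begin{aligned}
0\le f(\widehat X)-f^*&\le\G(X)+\langle\nabla f_m(X_m)-A_m^T\lambda^*,\zeta\rangle+\frac L2\|\zeta\|^2\\
&\le2\G(X)+\frac1\mu\|AX-b\|^2 .
\end{aligned}
\]
For \eqref{power} with $a=1$ and $X=\widetilde X^K$, the right side is $O(1/K^2)$ by \eqref{U2}. In general $\widehat X$ is not an average of the predictors.
\end{rem}

\section{Ergodic lower bounds}
The following condition describes the outputs to which our lower bounds apply.

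\begin{framed}
\noindent{\bf[Admissible averages.]} Let $\widetilde x^0,\dots,\widetilde x^{K-1}$ be generated by \eqref{PS}-\eqref{CS}. A convex combination $X=\sum_{k=0}^{K-1}\omega_k\widetilde x^k$ is \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(A1)] $\beta^0\ge\beta^1\ge\dots\ge\beta^{K-1}>0$;
\item[(A2)] the penalties satisfy \eqref{PC} and $X=\widetilde X^K$.
\end{itemize}
\end{framed}

Case (A1) does not require \eqref{PC}, and it allows any weights, including those that select a single predictor. Case (A2) does not require monotonicity, and it is the whole parameter range of \cite[Theorem 3.5]{ZXL}.

Two ingredients of the examples come from earlier work on Douglas-Rachford splitting with fixed parameters. An epigraph touching a line was studied in \cite{BDNP}, and direct sums of planar problems with small angles were used in \cite{BBNPW,DY16}. Here we must also handle varying penalties and exclude cancellation in the average.

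\subsection{Iterates for a planar problem}
Let $\phi:\mathbb{R}\to[0,\infty)$ be convex with $\phi=0$ on $(-\infty,0]$. In particular, $\phi$ is nondecreasing. Let $\alpha>0$ satisfy $0<\phi(\alpha)\le1$. We denote by $P(\phi,\alpha)$ the problem \eqref{P} with
\begin{equation}\label{planar}
\begin{aligned}
&f_{m-1}(p,q)=\max\{0,\phi(p)-q\}-\alpha q,\qquad f_m(s,h)=\tfrac12h^2+\alpha h,\\
&A_{m-1}=-I_2,\qquad A_m=I_2,\qquad b=0,
\end{aligned}
\end{equation}
started from
\[
v_m^0=(\alpha,\phi(\alpha)),\qquad\lambda^0=\nabla f_m(v_m^0)=(0,\alpha+\phi(\alpha)).
\]
If $m>2$, we take $f_i(x_i)=x_i^2/2$ on $\mathbb{R}$ and $A_i=0$ for $i\le m-2$, and $v_j^0=0$ for $2\le j<m$. The predictors of these extra blocks are zero. The last two subproblems and the updates of $(v_m^k,\lambda^k)$ involve no other part of the state, so they are the same for every $m$.

All functions in \eqref{planar} are finite and convex, and $L=\mu=1$. A saddle point is given by $x^*=0$ and $\lambda^*=(0,\alpha)$, and $f^*=0$. When the extra blocks vanish,
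\begin{equation}\label{planargap}
\G(x)=\max\{0,\phi(p)-q\}+\tfrac12h^2 .
\end{equation}
We first show that all residuals point in the same direction.

\begin{lemma}\label{L:dyn}
For any positive penalties, the iterates for $P(\phi,\alpha)$ have the form
\[
v_m^k=(s_k,u_k),\quad\lambda^k=(0,\alpha+u_k),\quad\widetilde x_{m-1}^k=(p_k,q_k),\quad\widetilde x_m^k=(p_k,h_k),
\]
where $s_k\ge0$, $u_k>0$ and $\phi(s_k)\le u_k\le u_0$. They satisfy
\begin{equation}\label{D1}
0\le p_k\le s_k,\qquad\phi(p_k)\le q_k\le h_k\le u_k,\qquad h_k=\frac{q_k+t_ku_k}{1+t_k}\ge\frac{u_k}2,
\end{equation}
\begin{equation}\label{D2}
(s_{k+1},u_{k+1})=(1-\gamma)(s_k,u_k)+\gamma(p_k,h_k).
\end{equation}
There are $g_k\in\partial\phi(p_k)$ and $\nu_k\ge0$ such that
\begin{equation}\label{D3}
s_k-p_k=g_k\nu_k,\qquad(t_k-1)u_k\le\nu_k\le t_ku_k,
\end{equation}
and $q_k=\phi(p_k)$ whenever $t_k>1$. In particular,
\[
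A\widetilde x^k-b=(0,\rho_k),\qquad\rho_k:=h_k-q_k\ge0 .
\]
\end{lemma}
\begin{proof}
The assertions on $v_m^k$ and $\lambda^k$ hold for $k=0$. Assume them at step $k$ and drop the index. Up to a constant, block $m-1$ minimizes
\[
\max\{0,\phi(p)-q\}+\frac1{2t}\|(p,q)-(s,(1-t)u)\|^2 .
\]
Let $(p,q)$ be the projection of $(s,(1-t)u)$ onto the epigraph of $\phi$. Then
\[
s-p=g\nu,\qquad\nu=q+(t-1)u\ge0,\qquad g\in\partial\phi(p),\qquad\nu\,(q-\phi(p))=0 .
\]
As $g\ge0$, we have $p\le s$. If $p<0$, then $g=0$ and $p=s\ge0$, a contradiction. If $\nu=0$, then $q=(1-t)u\le u$. Otherwise $q=\phi(p)\le\phi(s)\le u$. Thus $0\le q\le u$, which gives \eqref{D3}. If $t>1$, then $\nu>0$ and $q=\phi(p)$.

Since $0\le\nu/t\le u\le1$, the vector $(\nu/t)(g,-1)$ is a subgradient of the maximum term at $(p,q)$. Hence the projection is the unique solution of the subproblem.

The last subproblem has the solution $(p,h)$ with $h=(q+tu)/(1+t)\in[q,u]$. From $q\ge\max\{0,(1-t)u\}$ we get $q+tu\ge\max\{1,t\}u$, so $h\ge u/2$. Since $(h-q)/t=u-h$, the correction step gives \eqref{D2} and $\lambda^{k+1}=(0,\alpha+u_{k+1})$. Both $(s,u)$ and $(p,h)$ lie in the epigraph of $\phi$, hence so does $(s_{k+1},u_{k+1})$. Also $0<u_{k+1}\le u$. This completes the induction.
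\end{proof}

While the penalty is small, $u_k$ follows $\phi(s_k)$ only slowly, so a decrease of $\phi(s_k)$ stays in the residual for many steps. The next lemma quantifies this.

\begin{lemma}\label{L:lag}
Suppose that $\tau\ge2$, $0\le k-i\le\tau$ and $t_j\ge\tau$ for $i\le j\le k$. Then the iterates for $P(\phi,\alpha)$ satisfy
\begin{equation}\label{W1}
\rho_k\ge\frac\gamma8\sum_{j=i}^kg_j^2u_jt_j,
\end{equation}
and, for $i\le j\le k$,
\begin{equation}\label{W2}
\rho_k\ge\frac\gamma4\big(u_j-\phi(p_j)\big),\qquad u_j\ge\frac{u_i}4 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_j=t_j/(1+t_j)$. Then
\[
\prod_{j=i}^k\theta_j\ge(1+1/\tau)^{-(\tau+1)}\ge\frac8{27}>\frac14 .
\]
Since $u_{j+1}\ge h_j\ge\theta_ju_j$, we obtain $u_j\ge u_i/4$.

Let $d_j=u_j-\phi(s_j)\ge0$ and $\Delta_j=\phi(s_j)-\phi(p_j)\ge0$. For $i\le j\le k$ we have $q_j=\phi(p_j)$, and hence $\rho_j=\theta_j(d_j+\Delta_j)$. By \eqref{D2} and the convexity of $\phi$,
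\[
d_{j+1}\ge(1-\gamma)d_j+\gamma\rho_j\ge\theta_j(d_j+\gamma\Delta_j).
\]
Iterating this inequality and using $\rho_k\ge\theta_k(d_k+\gamma\Delta_k)$, we find
\[
\rho_k\ge\frac\gamma4\Big(d_j+\sum_{r=j}^k\Delta_r\Big),\qquad i\le j\le k .
\]
This proves \eqref{W2}, as $d_j+\Delta_j=u_j-\phi(p_j)$. It also proves \eqref{W1}, because \eqref{D3} and $t_j\ge2$ give $\Delta_j\ge g_j(s_j-p_j)=g_j^2\nu_j\ge g_j^2u_jt_j/2$.
\end{proof}

We now locate intervals to which Lemma \ref{L:lag} applies. Given $K$, call an index $k<K$ \emph{regular} if $t_k\ge S_{k+1}/(2K)$.

\begin{lemma}\label{L:window}
Let $\mu=1$ and $K\ge2$, and let $X$ be admissible. Then the regular indices carry total weight at least $1/2$ in $X$. If $k$ is regular and $S_{k+1}\ge8K$, then
\[
\tau:=\min\{S_{k+1}/(4K),\,K\}\ge2,
\]
and there is an index $0\le i\le k$ such that
\begin{equation}\label{window}
k-i\le\tau,\qquad\min_{i\le j\le k}t_j\ge\tau,\qquad\sum_{j=i}^kt_j\ge\tau^2,\qquad S_i\le4K\tau .
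\end{equation}
\end{lemma}
\begin{proof}
Under (A1), every index is regular. Under (A2), an index that is not regular has weight $t_k/S_K<1/(2K)$. This proves the first assertion.

Let $k$ be regular with $S_{k+1}\ge8K$. Then $t_k\ge2\tau\ge4$. Let $i$ be the smallest index with $\max\{0,k-\lfloor\tau\rfloor\}\le i\le k$ such that $t_j\ge\tau$ for all $i\le j\le k$. The first two properties in \eqref{window} hold by construction.

Suppose that $i=k-\lfloor\tau\rfloor$. The interval then has more than $\tau$ indices, which gives the third property. Also $\lfloor\tau\rfloor\le k<K$, so $\tau<K$ and $S_i\le S_{k+1}=4K\tau$.

Suppose instead that $i>k-\lfloor\tau\rfloor$. Then $i=0$ or $t_{i-1}<\tau$. Under (A1), either case gives $S_i\le K\tau$. Under (A2), condition \eqref{PC} implies $t_{j+1}\le t_j+1/2$. If $i\ge1$, this would give $t_{i-1}\ge t_k-\tau/2>\tau$; hence $i=0$ and again $S_i\le K\tau$. Consequently,
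\[
\sum_{j=i}^kt_j=S_{k+1}-S_i\ge3K\tau\ge\tau^2 .
\]
This proves \eqref{window}.
\end{proof}

\subsection{Examples for a given number of iterations}
An \emph{instance} consists of a problem \eqref{P} satisfying our standing assumptions, a saddle point and a starting state. We call it \emph{normalized} if
\[
L=\mu=1,\qquad\|v^0-v^*\|\le1,\qquad\|\lambda^*\|\le1 .
\]
The dimension is not restricted.

Let $K\ge16$ and $1/K\le\varepsilon\le1/(4\sqrt K)$. For $n=0,\dots,M$, where $M=\lceil\log_2K\rceil$, put
\[
\eta_n=2^{-n}\varepsilon,\qquad\alpha_n=2^{-(n+2)/2},\qquad\phi_n(s)=\eta_n\max\{s,0\}.
\]
Let $P_{K,\varepsilon}$ be the direct sum of the problems $P(\phi_n,\alpha_n)$. That is, each of its last two blocks consists of $M+1$ planar components, the functions in \eqref{planar} are added over the components, and $A_m=-A_{m-1}=I_{2M+2}$. Thus $f_{m-1}$ is piecewise linear and $f_m$ is quadratic. The instance is normalized, since
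\[
\|\lambda^*\|^2=\sum_n\alpha_n^2\le\frac12,\qquad\|v^0-v^*\|^2=\sum_n\alpha_n^2(1+2\eta_n^2)\le1 .
\]
The scheme acts on each component separately. We mark the quantities of component $n$ by a superscript $(n)$. By \eqref{planargap} and Lemma \ref{L:dyn}, every convex combination $X=\sum_k\omega_k\widetilde x^k$ satisfies
\begin{equation}\label{sumform}
\G(X)\ge\frac12\Big(\sum_k\omega_kh_k^{(0)}\Big)^2,\qquad(\lambda^*)^T(AX-b)=\sum_k\omega_k\sum_n\alpha_n\rho_k^{(n)},
\end{equation}
and all summands are nonnegative.

\begin{theorem}\label{T:lower}
Let $m\ge2$, $\gamma\in(0,1]$, $K\ge16$ and $1/K\le\varepsilon\le1/(4\sqrt K)$. On $P_{K,\varepsilon}$, every admissible average $X$ of the first $K$ predictors satisfies
\begin{equation}\label{alt1}
f(X)-f^*\ge\G(X)\ge2^{-11}\varepsilon^2
\end{equation}
or
\begin{equation}\label{alt2}
\min\{f(X)-f^*,\ \|AX-b\|\}\ge\frac{2^{-20}\gamma}{\varepsilon K^2}.
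\end{equation}
\end{theorem}
\begin{proof}
In component $n$ we have $0\le g_k\le\eta_n$ and $u_k\le\eta_n\alpha_n$. By \eqref{D2} and \eqref{D3}, $s_k-s_{k+1}\le\eta_n^2\alpha_nt_k$. Therefore
\begin{equation}\label{level}
u_k^{(n)}\ge\eta_ns_k^{(n)}\ge\eta_n\alpha_n(1-\eta_n^2S_k).
\end{equation}
Call $k$ \emph{early} if $\varepsilon^2S_k\le1/2$, and \emph{late} otherwise. At an early index, \eqref{D1} and \eqref{level} give $h_k^{(0)}\ge\varepsilon/8$. If the early indices carry weight at least $1/4$, then \eqref{alt1} follows from \eqref{gap} and \eqref{sumform}.

Otherwise, by Lemma \ref{L:window}, the regular late indices carry weight at least $1/4$. Let $k$ be such an index. Then $S_{k+1}>1/(2\varepsilon^2)\ge8K$, so Lemma \ref{L:window} provides $\tau$ and $i$. The number $W=4K\tau=\min\{S_{k+1},4K^2\}$ satisfies $\eta_0^2W>1/2$ and $\eta_M^2W\le1/2$. Hence there is $n\in\{1,\dots,M\}$ with
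\begin{equation}\label{scale}
\frac18<4K\tau\eta_n^2\le\frac12 .
\end{equation}
In particular, $\eta_n^2S_i\le1/2$ and $\eta_n\tau\le1$. By \eqref{level} and \eqref{W2},
\[
u_j^{(n)}\ge\eta_n\alpha_n/8,\qquad i\le j\le k .
\]
If $p_j^{(n)}=0$ for some $j$ in this interval, then \eqref{W2} gives $\rho_k^{(n)}\ge\gamma\alpha_n\eta_n/32$. If not, then $g_j^{(n)}=\eta_n$ throughout the interval, and we use \eqref{W1} and \eqref{window}. In both cases,
\[
\rho_k^{(n)}\ge\frac{\gamma}{64}\alpha_n\eta_n^3\tau^2 .
\]
Since $\eta_n^2\tau>1/(32K)$ by \eqref{scale}, it follows that
\[
\alpha_n\rho_k^{(n)}\ge\frac{\gamma\alpha_n^2}{2^{16}\eta_nK^2}=\frac{\gamma}{2^{18}\varepsilon K^2}.
\]
The right side does not depend on $n$ or $k$. So \eqref{sumform} gives $(\lambda^*)^T(AX-b)\ge2^{-20}\gamma/(\varepsilon K^2)$. As $\G(X)\ge0$ and $\|\lambda^*\|\le1$, this proves \eqref{alt2}.
\end{proof}

The instance $P_{K,\varepsilon}$ does not depend on the penalties or on the weights. Theorem \ref{T:lower} therefore covers adaptive choices of them, provided that the resulting average is admissible.

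\begin{corollary}\label{C:sharp}
Fix $m\ge2$ and $\gamma\in(0,1]$.

{\rm(i)} For every $K\ge64$ there is a normalized instance on which every admissible average of the first $K$ predictors satisfies
\[
f(X)-f^*\ge2^{-18}\gamma K^{-4/3}.
\]

{\rm(ii)} Let $a\in(0,1]$, $C\ge1$ and $K^a\ge2^{16}C$. There is a normalized instance on which every admissible average of the first $K$ predictors with $\G(X)\le CK^{-1-a}$ satisfies
\[
\min\{f(X)-f^*,\ \|AX-b\|\}\ge2^{-26}\gamma C^{-1/2}K^{-(3-a)/2}.
\]

{\rm(iii)} The averages $Y^K$ of Corollary \ref{C:power} satisfy {\rm(A1)}, and their bounds hold uniformly over normalized instances. Thus the best worst-case value of $|f(X)-f^*|+\|AX-b\|$ for admissible averages is $\Theta(K^{-4/3})$, and the exponent of the constraint violation in {\rm(ii)} is sharp.
\end{corollary}
\begin{proof}
For (i), take $\varepsilon=K^{-2/3}/4$ in Theorem \ref{T:lower}. For (ii), take $\varepsilon=2^6C^{1/2}K^{-(1+a)/2}$, which excludes \eqref{alt1}. Both values lie in $[1/K,1/(4\sqrt K)]$. For (iii), on a normalized instance \eqref{power} gives $t_0\le2/5$, and the Cauchy-Schwarz inequality then gives $R\le m-1$.
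\end{proof}

\subsection{One example for all numbers of iterations}
The instances above vary with $K$. They leave open an $O(1/K^2)$ bound whose constant depends on the problem in an arbitrary way. To exclude this, we take
\begin{equation}\label{flat}
\phi(s)=\begin{cases}0,&s\le0,\\ e^{-1/s},&0<s\le1/2,\\ e^{-2}(4s-1),&s>1/2.\end{cases}
\end{equation}
This function is continuously differentiable. It is convex because $\phi''(s)=e^{-1/s}(1-2s)/s^4\ge0$ on $(0,1/2)$.

\begin{theorem}\label{T:fixed}
Let $m\ge2$ and $\gamma\in(0,1]$. Apply \eqref{PS}-\eqref{CS} to $P(\phi,1/2)$, with $\phi$ given by \eqref{flat} and with penalties satisfying \eqref{PC}. There is $c>0$, depending only on $\beta^0$ and $\gamma$, such that the following hold for all $K\ge2$.

{\rm(i)} Every admissible average $X$ of the first $K$ predictors satisfies
\[
f(X)-f^*\ge\frac{c}{K^{4/3}\log^8K}.
\]

{\rm(ii)} If $S_K\ge32K$, then
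\[
\min\{f(\widetilde X^K)-f^*,\ \|A\widetilde X^K-b\|\}\ge\frac{c\sqrt{S_K}}{K^2\log^8K}.
\]
In particular, both errors are $\Omega(1/(K\log^8K))$ when $S_K=\Omega(K^2)$.
\end{theorem}
\begin{proof}
We may take $m=2$. Below, $c_1,c_2,\dots$ are positive constants depending only on $\beta^0$ and $\gamma$. By \eqref{planargap} and \eqref{D1}, $\G(\widetilde x^k)=h_k^2/2\ge u_k^2/8$. Lemma \ref{L:energy} and the Cauchy-Schwarz inequality give
\begin{equation}\label{F1}
\sum_{j=0}^kt_ju_j\le2R\sqrt{S_{k+1}/\gamma}.
\end{equation}
If $s_k>0$, then $p_k>0$ by \eqref{D3} and $\phi'(0)=0$. By induction, $0<p_k\le s_{k+1}\le s_k\le1/2$ for all $k$.

Let $\psi(s)=s^4e^{1/s}$. On $(0,1/2]$ we have $-\psi'(s)=(1-4s)s^2e^{1/s}\le1/\phi'(s)$. Since $\phi'$ is nondecreasing, every $s\in[p_k,s_k]$ satisfies
\[
\psi(s)-\psi(s_k)\le\frac{s_k-p_k}{\phi'(p_k)}=\nu_k\le t_ku_k .
\]
We use this with $s=s_{j+1}$ at the steps $j<k$, and with $s=p_k$ at step $k$. Together with \eqref{F1} and $S_{k+1}\ge t_0$, it yields
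\[
\psi(p_k)\le c_1\sqrt{S_{k+1}} .
\]
Condition \eqref{PC} gives $t_j\le t_0+j/2$, so $S_K\le c_2K^2$. Since $\psi(s)\ge e^{1/(2s)}/384$, we conclude that $1/p_k\le c_3\log K$ for $k<K$. The identities $\phi(s)=s^4/\psi(s)$ and $\phi'(s)=s^2/\psi(s)$ now give
\begin{equation}\label{F2}
u_k\ge h_k\ge\phi(p_k)\ge\frac{c_4}{\sqrt{S_{k+1}}\log^4K},\qquad g_k\ge\frac{c_4}{\sqrt{S_{k+1}}\log^2K},\qquad k<K .
\end{equation}

Let $k$ be regular with $S_{k+1}\ge8K$, and take $\tau$ and $i$ from Lemma \ref{L:window}. As $S_{k+1}\le c_2K^2$, we have $\tau\ge c_5S_{k+1}/K$. By \eqref{W1}, \eqref{window} and \eqref{F2},
\begin{equation}\label{F3}
\rho_k\ge\frac{\gamma c_4^3\tau^2}{8S_{k+1}^{3/2}\log^8K}\ge\frac{c_6\sqrt{S_{k+1}}}{K^2\log^8K}.
\end{equation}
For any convex combination $X=\sum_k\omega_k\widetilde x^k$, Lemma \ref{L:dyn} shows that
\begin{equation}\label{F4}
\|AX-b\|=\sum_k\omega_k\rho_k,\qquad f(X)-f^*\ge\frac12\Big(\sum_k\omega_kh_k\Big)^2+\frac12\sum_k\omega_k\rho_k .
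\end{equation}

To prove (i), consider the indices with $S_{k+1}\le8K^{4/3}$. If they carry weight at least $1/4$, the claim follows from \eqref{F2} and \eqref{F4}. Otherwise, the regular indices with $S_{k+1}>8K^{4/3}$ carry weight at least $1/4$, and it follows from \eqref{F3} and \eqref{F4}.

To prove (ii), note that the indices with $S_{k+1}\le S_K/4$ carry weight at most $1/4$ in $\widetilde X^K$. So the regular indices with $S_{k+1}>S_K/4\ge8K$ carry weight at least $1/4$. Applying \eqref{F3} and \eqref{F4} completes the proof.
\end{proof}

\begin{rem}
In this example, the quantity \eqref{full} with $\lambda=(\lambda_1,\lambda_2)$ equals $\G(X)+(1/2-\lambda_2)\|AX-b\|$. Suppose that \eqref{PC} holds and $S_K=\Omega(K^2)$, which is the accelerated regime of \cite{ZXL}. At $X=\widetilde X^K$, the quantity is then $O(1/K^2)$ for $\lambda=\lambda^*=(0,1/2)$, but $\Omega(1/(K\log^8K))$ for every fixed $\lambda$ with $\lambda_2<1/2$. So the saddle-point estimate of \cite[Theorem 3.5]{ZXL} does not extend to any neighborhood of $\lambda^*$. For the penalties \eqref{power} with $a=1$, the lower bound matches \eqref{U2} up to the logarithmic factor.
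\end{rem}

\section{Conclusions}
We determined the ergodic rates of ADMM with Gaussian back substitution under nonincreasing penalties, when the last block is smooth and its coefficient matrix has full row rank. The $O(1/K^2)$ rate of the Lagrangian gap comes with a worst-case objective error and constraint violation of order at least $1/K$. The best rate for the sum of these two errors is $\Theta(K^{-4/3})$, attained by penalties of order $k^{-1/3}$ and tapered weights. The lower bounds also cover all penalties satisfying \eqref{PC} when the average \eqref{canon} is used. They do not cover penalties that are allowed to increase combined with other weights, and we make no claim about that case.

\begin{thebibliography}{99}

\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, \emph{The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle}, J. Approx. Theory, 185 (2014), pp. 63--79.

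\bibitem{BDNP} H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, \emph{Proximal point algorithm, Douglas-Rachford algorithm and alternating projections: a case study}, J. Convex Anal., 23 (2016), pp. 237--261.

\bibitem{CP} A. Chambolle and T. Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp. 120--145.

\bibitem{CHYY} C. Chen, B. He, Y. Ye, and X. Yuan, \emph{The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent}, Math. Program., 155 (2016), pp. 57--79.

\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, \emph{ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound}, arXiv:2608.16610, 2026.

\bibitem{DasY} S. Das and J. A. Yorke, \emph{Super convergence of ergodic averages for quasiperiodic orbits}, Nonlinearity, 31 (2018), pp. 491--501.

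\bibitem{DY16} D. Davis and W. Yin, \emph{Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115--163.

\bibitem{DY17} D. Davis and W. Yin, \emph{Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions}, Math. Oper. Res., 42 (2017), pp. 783--805.

\bibitem{GM} D. Gabay and B. Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp. 17--40.

\bibitem{GlM} R. Glowinski and A. Marroco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp. 41--76.

\bibitem{HTY12} B. He, M. Tao, and X. Yuan, \emph{Alternating direction method with Gaussian back substitution for separable convex programming}, SIAM J. Optim., 22 (2012), pp. 313--340.

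\bibitem{HTY17} B. He, M. Tao, and X. Yuan, \emph{Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming}, Math. Oper. Res., 42 (2017), pp. 662--691.

\bibitem{HY} B. He and X. Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp. 700--709.

\bibitem{LL} H. Li and Z. Lin, \emph{Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis}, J. Sci. Comput., 79 (2019), pp. 671--699.

\bibitem{OX} Y. Ouyang and Y. Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp. 1--35.

\bibitem{TY} W. Tian and X. Yuan, \emph{An alternating direction method of multipliers with a worst-case $O(1/n^2)$ convergence rate}, Math. Comp., 88 (2019), pp. 1685--1713.

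\bibitem{Xu} Y. Xu, \emph{Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, SIAM J. Optim., 27 (2017), pp. 1459--1484.

\bibitem{ZXL} T. Zhang, Y. Xia, and S. Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with ergodic convergence rates}, arXiv preprint, June 2022.

\bibitem{ZXL2} T. Zhang, Y. Xia, and S. Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates}, arXiv:2304.02459, 2023.

\end{thebibliography}

\end{document}
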